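# Contracted Gradient Sliding and the Minimax Complexity of Non-convex Stochastic Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce SPIDER-CS, a projection-free method for non-convex finite-sum and expectation minimization that takes accelerated sliding steps on contracted copies of the domain. Its guarantees are never worse than the non-convex guarantees of SPIDER-FW (Yurtsever et al., 2019). They are polynomially better for a range of large sample sizes and noise levels, and also when the negative curvature is small. We prove matching lower bounds for all randomized algorithms. This determines the dimension-free gradient complexity of the Frank-Wolfe gap: up to an absolute constant for finite sums, and up to a polylogarithmic factor on one additive term for expectations.

## 1. Introduction

Consider the two templates

$$
\min_{x\in\Omega}\ F(x):=\begin{cases}\mathbb E_\xi f(x,\xi)&\text{(expectation)}\\[2pt] \frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum),}\end{cases}\tag{1}
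$$

where

- $\Omega\subset\mathbb R^d$ is compact and convex, has diameter $D$, and is accessed through a linear minimization oracle (lmo);
- the sample gradients are $L$-Lipschitz in mean square and, in the expectation template, have variance at most $\sigma^2$;
- $\mu\in[0,L]$ is any number for which $F+\frac\mu2\|\cdot\|^2$ is convex on $\Omega$.

The last item adds no assumption, since $\mu=L$ is always valid. The goal is a point whose expected Frank-Wolfe (FW) gap is at most $\epsilon$, where $0<\epsilon\le LD^2$. Define

$$
\kappa=\frac{LD^2}{\epsilon},\qquad r=\max\Big\{1,\frac{\mu D^2}{\epsilon}\Big\}\le\kappa,\qquad N=\begin{cases}\max\{1,\lceil\sigma^2D^2/\epsilon^2\rceil\}&\text{(expectation)}\\ n&\text{(finite-sum).}\end{cases}
$$

When the initial suboptimality is $O(LD^2)$, the SPIDER-FW method of Yurtsever et al. (2019) needs $O(N+\sqrt N\kappa^2)$ sample gradients and $O(\kappa^2)$ lmo calls. To our knowledge, these remain the best published orders. The same paper asks whether conditional gradient sliding (CGS) can improve on FW for non-convex problems.

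We show that the minimax gradient complexities are

$$
\Lambda_{\rm fs}=n+\min\big\{n^{3/4}\kappa^{1/2}r^{3/2},\ \sqrt n\,\kappa r,\ \kappa^2r\big\},\tag{2}
$$

$$
\Lambda_{\rm ex}=N+\kappa^{1/2}r^{3/2}+\min\big\{Nr^2,\ \sqrt N\kappa r,\ \kappa^2r\big\}.\tag{3}
$$

The only slack is a factor $\log^3(2N)$ on the first term of (3), in one regime. Our method attains these bounds with $O(\kappa r)$ lmo calls from any starting point. Three consequences follow.

- With no curvature information ($\mu=L$), the cost falls to $O(N+\kappa^2\min\{\sqrt N,\kappa\})$. For $N=\kappa^3$, this is $\kappa^3$ in place of $\kappa^{7/2}$.
- With exact gradients, sliding needs only $\kappa^{1/2}r^{3/2}$ of them, which is optimal. So it saves gradients when $\mu\ll L$, and no method can when $\mu$ is of order $L$.
- For $\mu=L$ and $N\le\kappa^2$, the gradient complexity of SPIDER-FW is optimal, even against methods that use projections.

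**Roadmap.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the method, Section 5 the lower bounds, and Section 6 a comparison. Section 7 concludes. All proofs are in the appendices.

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $(\cdot)_+$ is the coordinatewise positive part. The symbols $O$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 2. Related Works

**Frank-Wolfe algorithm.** Lacoste-Julien (2016) analyzed non-convex FW, and Reddi et al. (2016) its stochastic versions. The estimator of Fang et al. (2018) led to the orders $\sqrt n\epsilon^{-2}$ and $\epsilon^{-3}$ (Yurtsever et al., 2019; see also Shen et al., 2019). Later variants (Beznosikov et al., 2024; Yuan, 2026) avoid full gradients or knowledge of $L$, with the same non-convex finite-sum order.

**Conditional gradient sliding.** CGS is due to Lan & Zhou (2016). The non-convex versions of Qu et al. (2018) and Maskan et al. (2025) use other stationarity measures. Contracted domains appear in Doikov & Nesterov (2023) and Buzaglo & Kornowski (2026).

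**Acceleration and variance reduction.** We adapt several ideas from unconstrained and proximal optimization:

- convexifying by a proximal term and then accelerating (Carmon et al., 2018);
- applying momentum between variance-reduced epochs (Allen-Zhu, 2018a);
- using a proximal term to make an inner loop telescope (Lan, 2016);
- nesting reference gradients (Zhou et al., 2018).

Our last phase is an analogue of recursive regularization (Allen-Zhu, 2018b; Foster et al., 2019) that shrinks the domain instead. The term $Nr^2$ has an unconstrained counterpart in Allen-Zhu (2018b).

**Lower bounds.** For the unconstrained gradient norm and linear-span algorithms, Zhou & Gu (2019) identified the factor $\min\{n^{3/4}\sqrt{L\mu},\sqrt nL\}$. Arjevani et al. (2023) proved the unconstrained $\epsilon^{-3}$ bound. These results allow the domain to be as large as the construction needs. For the FW gap, Buzaglo & Kornowski (2026) proved an $\epsilon^{-4}$ bound for zero-respecting methods, without mean-square smoothness.

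Our constructions use the random rotations and flat regions of Woodworth & Srebro (2016), the gates and springs of Carmon et al. (2020; 2021), and the localized noise of Arjevani et al. (2023). The new element is a moving window that fits a long chain into a small ball.

## 3. Preliminaries

**The measure of non-stationarity.** Put $\operatorname{gap}_C(y,g)=\max_{u\in C}\langle g,y-u\rangle$. The FW gap is $\mathcal G(y)=\operatorname{gap}_\Omega(y,\nabla F(y))$. A random point $y\in\Omega$ is an *$\epsilon$-solution* if $\mathbb E\,\mathcal G(y)\le\epsilon$. We write $F^*=\min_\Omega F$.

**Oracle models.** An ifo call returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen $i$ and $x\in\Omega$. An sfo call returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for $x\in\Omega$ and a fresh or previously drawn sample. An lmo call minimizes a linear function over $\Omega$.

**Assumptions.** For all $x,y\in\Omega$,

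$$
\mathbb E\nabla f(x,\xi)=\nabla F(x),\qquad\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2 .
$$

For finite sums, $\xi$ is uniform on $[n]$. For expectations, we also assume $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$, and we set $n=\infty$ in the algorithms. The symbol $\nabla f_S$ denotes an average over a fresh iid batch $S$. A batch of size at least $n$ is replaced by $[n]$.

**Copies.** For $z\in C$ and $\gamma\in(0,1]$, let $C[z,\gamma]=(1-\gamma)z+\gamma C\subset C$. A *copy* is a set obtained from $\Omega$ by such contractions. Its diameter is denoted by $D_C$, and linear minimization over it costs one lmo call.

**Models.** A *model* is a function

$$
\phi(x)=F(x)+\langle e,x-z\rangle+\tfrac\mu2\|x-z\|^2 .
$$

Models are convex and $2L$-smooth on $\Omega$, and any two differ by an affine function. We access them in one of two modes.

In *SPIDER mode*, the value $v=\nabla\phi(z)$ is known at some point $z$. Every pair $(z,v)$ defines such a model through $e=v-\nabla F(z)$, and we call it *anchored at $(z,v)$*. The vector $e$ is never computed. The estimator

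$$
\operatorname{Move}_b(z,v;x)=v+\nabla f_S(x)-\nabla f_S(z)+\mu(x-z),\qquad |S|=b,
$$

is unbiased for $\nabla\phi(x)$, has variance at most $L^2\|x-z\|^2/b$, and costs $2\min\{b,n\}$ calls.

In *plain mode*, used only for expectations, $e=0$ and the center $z$ is known. The estimator is $\nabla f_S(x)+\mu(x-z)$, with variance at most $\sigma^2/|S|$.

## 4. SPIDER Contracted Sliding

An FW step of size $1/r$ minimizes a linear function over $\Omega[x,1/r]$. SPIDER-CS minimizes a convex model over this set instead. At the end, it converts one near-minimizer into a point with a small FW gap.

**Algorithm 1: SPIDER-CS**

Input: $x^0\in\Omega$. Set $P=\kappa/r$ and $T=\lceil r^2\rceil$.

1. For $t=0,\dots,T$:
   - Set $C^t=\Omega$ if $t=0$, and $C^t=\Omega[x^t,1/r]$ otherwise.
   - In SPIDER mode, compute $v^t$ by (4) and anchor $\phi^t$ at $(x^t,v^t)$. In plain mode, set $\phi^t=F+\frac\mu2\|\cdot-x^t\|^2$.
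   - Set $x^{t+1}=\operatorname{Solve}(\phi^t,C^t,x^t,P)$.
2. Draw $\tau$ uniformly from $[T]$. Return $x^{\rm out}=\operatorname{Polish}(\phi^\tau,C^\tau,x^\tau,P)$.

Let $M=\min\{N,\lceil\kappa^2\rceil\}$ and $Q=\lceil\sqrt M/P\rceil$. Call $t\ge1$ a *restart* if $Q$ divides $t-1$. We take $v^0=\nabla f_S(x^0)$ with $|S|=N$, and

$$
v^t=\begin{cases}\nabla f_S(x^t),\quad |S|=N,&\text{at restarts, if }M=N,\\ v^0+\nabla f_S(x^t)-\nabla f_S(x^0),\quad |S|=M,&\text{at restarts, if }M<N,\\ v^{t-1}+\nabla f_S(x^t)-\nabla f_S(x^{t-1}),\quad |S|=\lceil QP^2\rceil,&\text{otherwise.}\end{cases}\tag{4}
$$

In the subroutines, $\gamma_k=2/(k+1)$, and $\operatorname{CndG}$ is the approximate projection of Lemma 1. In SPIDER mode, each subroutine receives $\nabla\phi(z)$ along with $z$.

**Algorithm 2: Subroutines**

**Epoch**$(\phi,C,z,K,\alpha)$

1. Set $x_0=y_0=z$ and $\beta_k=8L(1+k/K)$.
2. For $k=1,\dots,K$:
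   - Set $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
   - In SPIDER mode, set $g_k=\operatorname{Move}_{K^3}(z,\nabla\phi(z);z_k)$. In plain mode, let $g_k$ estimate $\nabla\phi(z_k)$ from $1+\lfloor\sigma^2K^3/(LD_C)^2\rfloor$ samples.
   - Set $c_k=(\beta_{k-1}x_{k-1}+\frac{8L}Kz-kg_k)/\beta_k$ and $x_k=\operatorname{CndG}(C,c_k,\alpha)$.
   - Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.
3. Return $(x_K,y_K)$.

**Solve**$(\phi,C,z,P)$

1. Set $m=\lceil\sqrt P\rceil$, $K=\min\{m,\lceil n^{1/4}\rceil\}$, $I=\lceil m/K\rceil$ and $\bar x_0=\bar y_0=z$.
2. For $i=1,\dots,I$, with $\pi_i(u)=(1-\gamma_i)\bar y_{i-1}+\gamma_iu$:
   - If $i\ge2$, compute $\nabla\phi(\pi_i(\bar x_{i-1}))$ exactly by $\operatorname{Move}_n$.
   - Set $(x,\bar y_i)=\operatorname{Epoch}\big(\phi,\pi_i(C),\pi_i(\bar x_{i-1}),K,\gamma_i^2D_C^2/(2KI)\big)$ and $\bar x_i=\pi_i^{-1}(x)$.
3. Return $\bar y_I$.

**Polish**$(\phi,C,z,P)$

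1. Set $J=\lceil\log_4P\rceil$ and $(\phi_0,C_0,z_0)=(\phi,C,z)$. In SPIDER mode, set $v_0=\nabla\phi(z)$.
2. For $j=0,\dots,J-1$, with $P_j=4^{-j}P\min\{2^j,J\}$:
   - Set $z_{j+1}=\operatorname{Solve}(\phi_j,C_j,z_j,P_j)$ and $C_{j+1}=C_j[z_{j+1},1/4]$.
   - In SPIDER mode, set $v_{j+1}=\operatorname{Move}_{\lceil P_j^2\rceil}(z_j,v_j;z_{j+1})$ and anchor $\phi_{j+1}$ at $(z_{j+1},v_{j+1})$. In plain mode, keep $\phi_{j+1}=\phi$.
3. In plain mode, let $v_J$ estimate $\nabla\phi(z_J)$ from $1+\lfloor\sigma^2P^2/(LD_C)^2\rfloor$ samples.
4. Return a minimizer of $\langle v_J,\cdot\rangle$ over $C_J$.

### SPIDER-CS: Non-convex finite-sum

Here we always use SPIDER mode.

**Theorem 1.** *For the finite-sum template under the assumptions of Section 3, $\mathbb E\,\mathcal G(x^{\rm out})\le2200\,\epsilon$.*

**Corollary 1.** *Run with accuracy parameter $\epsilon/2200$, SPIDER-CS finds an $\epsilon$-solution with*

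$$
\#(\mathrm{ifo})=O(\Lambda_{\rm fs}),\qquad\#(\mathrm{lmo})=O(\kappa r).
$$

### SPIDER-CS: Non-convex expectation minimization

Here we use SPIDER mode if $P\le\sqrt N$, and plain mode otherwise.

**Theorem 2.** *For the expectation template under the assumptions of Section 3, $\mathbb E\,\mathcal G(x^{\rm out})\le2200\,\epsilon$.*

**Corollary 2.** *Run with accuracy parameter $\epsilon/2200$, SPIDER-CS finds an $\epsilon$-solution with*

$$
\#(\mathrm{sfo})=O\big(\Lambda_{\rm ex}+N\log^3(2N)\big),\qquad\#(\mathrm{lmo})=O(\kappa r).
$$

*The logarithmic term can be dropped in SPIDER mode, in particular for $\mu=L$. It can also be dropped whenever $r^2\ge\log^3(2N)$.*

If a bound $F(x^0)-F^*\le\mathcal E$ with $0<\mathcal E<r\epsilon$ is known, the same proof allows $x^1=x^0$ and the shorter horizon $T=\lceil r\mathcal E/\epsilon\rceil$.

## 5. Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $L,D>0$, $\mu\in[0,L]$, $\epsilon\in(0,LD^2]$, and either $n$ or $\sigma$. Suppose a randomized algorithm finds an $\epsilon$-solution of every instance with these parameters, in every dimension, when $\Omega$ is the centered Euclidean ball of diameter $D$. Then, in the worst case, it makes at least $c\Lambda_{\rm fs}$ ifo calls or $c\Lambda_{\rm ex}$ sfo calls, respectively.*

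The algorithm knows $\Omega$, so projections and lmo calls are free. No span condition is imposed.

The proof forces the algorithm to discover $T$ hidden directions one at a time. In the usual chains, every discovered coordinate stays near one, so the domain needs radius $\sqrt T$. Our window chain drives old coordinates back to zero. Only about $m$ coordinates are active at once, and radius $O(\sqrt m)$ suffices for any $T\ge m$.

## 6. Comparison

| Method | ifo (finite-sum) | sfo (expectation) | lmo |
|---|---|---|---|
| FW, stochastic FW | $n\kappa^2$ | $N\kappa^2$ | $\kappa^2$ |
| SPIDER-FW, SPIDER-CGS | $n+\sqrt n\kappa^2$ | $N+\sqrt N\kappa^2$ | $\kappa^2$ |
| Sarah FW | $n+\sqrt n\kappa^2$ | – | $\kappa^2$ |
| **SPIDER-CS**, $\sqrt N<\kappa/r$ | $n^{3/4}\kappa^{1/2}r^{3/2}$ | $Nr^2+\kappa^{1/2}r^{3/2}+N\log^3(2N)$ | $\kappa r$ |
| **SPIDER-CS**, $\kappa/r\le\sqrt N\le\kappa$ | $\sqrt n\kappa r$ | $\sqrt N\kappa r$ | $\kappa r$ |
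| **SPIDER-CS**, $\sqrt N>\kappa$ | $n+\kappa^2r$ | $N+\kappa^2r$ | $\kappa r$ |

*Table 1: Orders of complexity for the FW gap. Earlier bounds are shown for initial suboptimality $O(LD^2)$.*

### 6.1. Convex objectives

Here $r=1$ and $F-F^*\le\mathcal G$, so Corollary 1 gives $O(n+n^{3/4}\sqrt\kappa)$ ifo and $O(\kappa)$ lmo calls for both criteria. For the objective residual alone, Sarah FW needs $\tilde O(n+\sqrt n\kappa)$ ifo calls (Beznosikov et al., 2024). Wei et al. (2021) need $\tilde O(n+\sqrt{n/\epsilon})$, but they assume convex components and use $\tilde O(n^2+n/\epsilon)$ lmo calls at high accuracy.

### 6.2. Non-convex objectives

The gains have three sources. The step $t=0$ reduces the suboptimality to $O(r\epsilon)$, which replaces one factor $\kappa$ by $r$. For small $N$, acceleration saves up to a further factor $\sqrt{\kappa/r}$ in gradients, with the same order of lmo calls. For large $N$, restarts reuse the first batch, which caps $\sqrt N$ at $\kappa$. This cap relies on the bounded domain, so it does not conflict with unconstrained lower bounds.

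## 7. Concluding Remarks

SPIDER-CS has optimal gradient complexity for (1) over the whole curvature range, apart from the additive term $N\log^3(2N)$. We do not know the exact logarithmic factor in that term, and we prove no lower bound on the lmo count. The method needs the problem parameters as input, and its constants have not been optimized.

## A. Preliminaries

**Lemma 1** (Jaggi, 2013, Theorem 2; Lan & Zhou, 2016, Theorem 2.2(c)). *Let $C$ be a copy, $c\in\mathbb R^d$ and $\alpha>0$. Within $O(1+D_C^2/\alpha)$ lmo calls, FW applied to $\frac12\|\cdot-c\|^2$ finds a point $x=\operatorname{CndG}(C,c,\alpha)\in C$ with $\operatorname{gap}_C(x,x-c)\le\alpha$.*

Expanding squares, this point satisfies

$$
\tfrac12\|x-c\|^2+\tfrac12\|u-x\|^2\le\tfrac12\|u-c\|^2+\alpha\qquad(u\in C).\tag{A.1}
$$

Two further facts follow directly from the definition of the gap. For $y,z\in C$,

$$
|\operatorname{gap}_C(y,g)-\operatorname{gap}_C(y,g')|\le D_C\|g-g'\|,\tag{A.2}
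$$

$$
\gamma\operatorname{gap}_C(y,g)=\operatorname{gap}_{C[z,\gamma]}(y,g)+(1-\gamma)\langle g,z-y\rangle.\tag{A.3}
$$

## B. Proofs for SPIDER-CS

In Lemmas 2–4, $\phi$ is a model, $C$ is a copy, $z\in C$ and $P\ge1$. Expectations are conditional on these inputs. Put

$$
W(P)=\min\{P^2,n^{3/4}\sqrt P\},\qquad Y=\sigma^2P^2/(LD_C)^2 .
$$

**Lemma 2.** *Let $\lambda=16L/(K(K+1))$. For every fixed $u\in C$, Epoch satisfies*

$$
\mathbb E\phi(y_K)-\phi(u)\le\lambda\big(\|u-z\|^2-\mathbb E\|u-x_K\|^2+2K\alpha+\omega\big),
$$

*where $\omega=0$ in SPIDER mode and $\omega=D_C^2/64$ in plain mode.*

*Proof.* Let $A_k=k(k+1)/2$, $\Phi_k=A_k(\phi(y_k)-\phi(u))$ and $\delta_k=\nabla\phi(z_k)-g_k$. Since $y_k-z_k=\gamma_k(x_k-x_{k-1})$, smoothness and convexity give

$$
\phi(y_k)\le(1-\gamma_k)\phi(y_{k-1})+\gamma_k\phi(u)+\gamma_k\langle\nabla\phi(z_k),x_k-u\rangle+L\gamma_k^2\|x_k-x_{k-1}\|^2 .
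$$

Multiplying by $A_k$ and using $A_k\gamma_k^2\le2$, we get

$$
\Phi_k-\Phi_{k-1}\le k\langle g_k+\delta_k,x_k-u\rangle+2L\|x_k-x_{k-1}\|^2 .
$$

Up to a constant, $\frac{\beta_k}2\|\cdot-c_k\|^2$ equals $k\langle g_k,\cdot\rangle+\frac{\beta_{k-1}}2\|\cdot-x_{k-1}\|^2+\frac{4L}K\|\cdot-z\|^2$. Hence (A.1) and $8L\le\beta_k\le16L$ yield

$$
\begin{aligned}k\langle g_k,x_k-u\rangle\le{}&\tfrac{\beta_{k-1}}2\|u-x_{k-1}\|^2-\tfrac{\beta_k}2\|u-x_k\|^2+\tfrac{4L}K\big(\|u-z\|^2-\|x_k-z\|^2\big)\\&-4L\|x_k-x_{k-1}\|^2+16L\alpha .\end{aligned}
$$

Also, $\mathbb E\langle\delta_k,x_{k-1}-u\rangle=0$, and

$$
k\langle\delta_k,x_k-x_{k-1}\rangle\le2L\|x_k-x_{k-1}\|^2+k^2\|\delta_k\|^2/(8L).
$$

Write $\Sigma=\sum_{k=1}^K\mathbb E\|x_k-z\|^2$. Summing over $k$ gives

$$
\mathbb E\Phi_K\le8L\big(\|u-z\|^2-\mathbb E\|u-x_K\|^2+2K\alpha\big)-\frac{4L}K\Sigma+\sum_{k=1}^K\frac{k^2\,\mathbb E\|\delta_k\|^2}{8L}.
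$$

In plain mode, $\mathbb E\|\delta_k\|^2\le L^2D_C^2/K^3$, so the last sum is at most $LD_C^2/8$.

In SPIDER mode, use $A_kz_k=\sum_{j<k}jx_j+kx_{k-1}$. It shows that $z_k$ is a convex combination of $x_0=z,\dots,x_{k-1}$ with weights at most $4/k$. Therefore $\mathbb E\|\delta_k\|^2\le4L^2\Sigma/(kK^3)$. The last sum is then at most $L\Sigma/(2K)$, which the negative term absorbs.

Dividing by $A_K$ finishes the proof. ∎

**Lemma 3.** *The output $y$ of Solve satisfies $\mathbb E\phi(y)-\min_C\phi\le192LD_C^2/P$. Solve makes $O(P)$ lmo calls. It makes $O(W(P))$ gradient calls in SPIDER mode and $O(\sqrt P+Y)$ in plain mode.*

*Proof.* Let $u$ minimize $\phi$ over $C$, and put $a_i=\mathbb E\phi(\bar y_i)-\phi(u)\ge0$ and $d_i=\mathbb E\|\bar x_i-u\|^2$. Apply Lemma 2 at the point $\pi_i(u)$ and use convexity. Since $I=1$ in plain mode, both modes give

$$
a_i\le(1-\gamma_i)a_{i-1}+\lambda\gamma_i^2\big(d_{i-1}-d_i+2D_C^2/I\big).
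$$

We have $\gamma_1=1$ and $(1-\gamma_i)/\gamma_i^2\le1/\gamma_{i-1}^2$. Dividing by $\gamma_i^2$ and summing yields

$$
a_I\le3\lambda\gamma_I^2D_C^2\le192LD_C^2/(KI)^2 .
$$

Now $m\le KI\le2m$, which proves the error bound. There are $KI$ calls to CndG, each using $O(KI)$ lmo calls, for a total of $O(P)$.

In plain mode, $K=m$, and the gradient cost is at most $m+\sigma^2m^4/(LD_C)^2$.

In SPIDER mode with $K=m$, the cost is at most $2m^4$, and $m\le2n^{1/4}$. With $K<m$, it is $O(In)=O(n^{3/4}m)$, and $m\ge n^{1/4}$. Both costs are $O(W(P))$. ∎

**Lemma 4.** *The output $y\in C$ of Polish satisfies $\mathbb E\operatorname{gap}_C(y,\nabla\phi(y))\le1734LD_C^2/P$. Polish makes $O(P)$ lmo calls. It makes $O(W(P))$ gradient calls in SPIDER mode and $O(\sqrt P+Y\log^3(2P))$ in plain mode.*

*Proof.* Let $D_j=4^{-j}D_C$ and $\zeta_j=\mathbb E\operatorname{gap}_{C_j}(y,\nabla\phi_j(y))$. The sets $C_j$ are nested and all contain $y$.

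The difference $\nabla\phi_{j+1}-\nabla\phi_j$ is a constant vector. It is zero in plain mode and equals $v_{j+1}-\nabla\phi_j(z_{j+1})$ in SPIDER mode. Its expected norm is thus at most $LD_j/P_j$. By convexity,

$$
\langle\nabla\phi_j(y),z_{j+1}-y\rangle\le\phi_j(z_{j+1})-\min_{C_j}\phi_j .
$$

Combining (A.3), (A.2) and Lemma 3 gives

$$
\zeta_j\le4\zeta_{j+1}+577LD_j^2/P_j .
$$

Here $4^jD_j^2/P_j=\max\{2^{-j},1/J\}D_C^2/P$, and these maxima sum to at most $3$. Since $\operatorname{gap}_{C_J}(y,v_J)=0$, (A.2) gives $\zeta_J\le D_J(2LD_J+LD_C/P)$. Hence $4^J\zeta_J\le3LD_C^2/P$, and unrolling the recursion proves the error bound.

For the costs, note that $1\le P_j\le2^{-j}P$, that $W(P_j)\le2^{-j/2}W(P)$, and that $\min\{n,P_j^2\}\le W(P_j)$. The lmo counts and the SPIDER-mode gradient counts are therefore bounded by geometric series. In plain mode, $P_j/D_j\le JP/D_C$, so stage $j$ costs $O(\sqrt{P_j}+J^2Y)$. The final estimate costs at most $1+Y$. ∎

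### Proof of Theorems 1 and 2

Let $e^t=v^t-\nabla F(x^t)$ in SPIDER mode, and $e^t=0$ in plain mode.

The errors added in (4) are conditionally centered, so their second moments add. A batch of size $N$ contributes at most $\epsilon^2/D^2$. A restart with $M<N$ adds at most $L^2D^2/\kappa^2=\epsilon^2/D^2$. Each of the fewer than $Q$ subsequent steps has length at most $D/r$, and so adds at most $\epsilon^2/(QD^2)$. Therefore

$$
\mathbb E\|e^t\|\le2\epsilon/D\qquad\text{for all }t.
$$

For $u\in C^t$, the definition of $\phi^t$ gives

$$
F(x^{t+1})-F(u)\le\phi^t(x^{t+1})-\phi^t(u)+\|e^t\|D_{C^t}+\tfrac\mu2D_{C^t}^2 .
$$

Apply Lemma 3, with $LD^2/P=r\epsilon$ and $\mu D^2\le r\epsilon$. This yields

$$
\mathbb EF(x^1)-F^*\le195r\epsilon,\qquad\mathbb E\big[F(x^{t+1})-\min_{C^t}F\big]\le195\epsilon/r\quad(t\ge1).
$$

Put $\Delta_t=F(x^t)-\min_{C^t}F\ge0$. Telescoping over $t\in[T]$ gives

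$$
\mathbb E\Delta_\tau\le\frac{195\epsilon}r+\frac{\mathbb EF(x^1)-F^*}T\le\frac{390\epsilon}r .
$$

Let $y=x^{\rm out}$. Convexity of $F+\frac\mu2\|\cdot\|^2$ implies $\langle\nabla F(y),x^\tau-y\rangle\le\Delta_\tau+\epsilon/(2r)$. Moreover, $\|\nabla F(y)-\nabla\phi^\tau(y)\|\le\|e^\tau\|+\mu D/r$. Lemma 4 and (A.2) then give $\mathbb E\operatorname{gap}_{C^\tau}(y,\nabla F(y))\le1737\epsilon/r$. Finally, (A.3) with $\gamma=1/r$ shows

$$
\mathbb E\,\mathcal G(y)\le(1737+390+\tfrac12)\epsilon\le2200\epsilon .\qquad∎
$$

### Proof of Corollaries 1 and 2

Rescaling $\epsilon$ changes $\kappa$, $r$ and $N$ by bounded factors, so it suffices to count the calls of Algorithm 1. The lmo count is $O(TP)=O(\kappa r)$. For gradients there are three cases.

*Case $P\le\sqrt N$, either template.* Since $P\le\kappa$, we have $P\le\sqrt M$ and $Q\asymp\sqrt M/P$. The estimator (4) costs $O(N+TM/Q+TQP^2)$, and the subroutines cost $O(TP^2)$. The total is

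$$
O(N+T\sqrt MP)=O\big(N+\min\{\sqrt N,\kappa\}\,\kappa r\big).
$$

This is the claimed bound, because here $\sqrt N\kappa r\le N^{3/4}\kappa^{1/2}r^{3/2}\le Nr^2$.

*Case $P>\sqrt N$, finite-sum.* Now $Q=1$ and $n\le n^{3/4}\sqrt P$. The total is $O(Tn^{3/4}\sqrt P)=O(n^{3/4}\kappa^{1/2}r^{3/2})$, which is the smallest entry of the minimum in (2).

*Case $P>\sqrt N$, expectation.* Every subroutine call made by Algorithm 1 has $Y\le N$. The total is $O(r^2(\sqrt P+N)+N\log^3(2P))$, and $Nr^2$ is the smallest entry of the minimum in (3). Treating $P\le N^4$ and $P>N^4$ separately shows that $N\log^3(2P)=O(N\log^3(2N)+\sqrt P)$. ∎

## C. Proofs of the Lower Bounds

Apart from the problem parameters, notation here is local. Vectors lie in $\mathbb R^T$, with the convention $x_0=1$. The vector $x_{\le c}$ keeps the first $c$ coordinates and sets the rest to zero, and $x_{\ge k}$ is defined likewise. Put $s_\delta(t)=\operatorname{sign}(t)(|t|-\delta)_+$.

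### Hiding a chain

A sum $H=B+\sum_{k=1}^TE_k$ of $C^1$ functions is a *chain with margin $\delta>0$* if the following holds for each $0\le c\le T$. Whenever $|x_j|<\delta$ for all $j>c$,

$$
B(x)=B(x_{\le c}),\qquad E_k(x)=E_k(x_{\le c})\ \ (k\le c),\qquad E_k(x)=0\ \ (k\ge c+2).
$$

Split $[n]$ into $G\le n$ groups, each of size at least $n/(2G)$. Draw groups $I_1,\dots,I_T$ independently and uniformly, and set $w_{ik}=(n/|I_k|)\mathbf 1\{i\in I_k\}$. Independently, draw a uniform orthonormal frame $U=(u_1,\dots,u_T)$ in $\mathbb R^d$. For $\ell,R>0$ and $\lambda=D/(2R)$, define

$$
f_i(z)=\ell\lambda^2\Big(B+\sum_kw_{ik}E_k\Big)(x),\qquad x=U^\top z/\lambda .\tag{C.1}
$$

For $z$ in the ball $\Omega$ we have $\|x\|\le R$, $F(z)=\ell\lambda^2H(x)$ and $\mathcal G(z)=\ell\lambda^2\Gamma(x)$, where

$$
\Gamma(x)=\langle\nabla H(x),x\rangle+R\|\nabla H(x)\| .
$$

By Cauchy-Schwarz,

$$
\|u\|\le R/2\ \text{ and }\ \langle\nabla H(x),x-u\rangle\ge0\quad\Longrightarrow\quad\Gamma(x)\ge\tfrac R2\|\nabla H(x)\| .\tag{C.2}
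$$

**Lemma 5.** *Let $d$ be large enough. Any algorithm making at most $GT/8$ ifo calls to (C.1) returns a point with $|x_T|<\delta$ with probability at least $1/4$.*

*Proof.* Fix the algorithm's random seed, and run it against a simulated oracle with a counter $c$, initially $0$. On query $(i,z)$, the oracle first increases $c$ by one if $c<T$ and $i\in I_{c+1}$. It then answers using the function $z\mapsto\ell\lambda^2(B+\sum_{k\le c}w_{ik}E_k)(x_{\le c})$.

Call a query or output point *good* if $|x_j|<\delta$ for all $j$ above the counter at the time the point is submitted. This is an open condition. By the chain property, good queries receive the true value and gradient.

Condition on all the groups $I_k$. The event that the counter is below $j$ when the $t$-th point is submitted depends only on $u_1,\dots,u_{j-1}$. On that event, so does the point. Given these vectors, $u_j$ is a uniform unit vector in a subspace of dimension at least $d-T$. By Chebyshev's inequality, the event occurs together with $|x_j|\ge\delta$ with probability at most $R^2/(\delta^2(d-T))$. For large $d$, a union bound over $t$ and $j$ shows that all points are good with probability at least $11/12$.

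Call $k$ *fast* if the counter reaches $k$ within $G/2$ queries of reaching $k-1$. Condition on $U,I_1,\dots,I_{k-1}$, and freeze the counter once it equals $k-1$. The next $\lfloor G/2\rfloor$ queried indices are then determined, and $k$ is fast only if $I_k$ contains one of them. So $k$ is fast with probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$, fewer than $3T/4$ indices are fast. Reaching $c=T$ then takes more than $GT/8$ queries. Thus, with probability at least $1/3-1/12$, the simulated and true runs agree, the counter ends below $T$, and the output is good. ∎

In both constructions below, $\Gamma$ is jointly continuous in $(x,\delta)$. By compactness, a positive lower bound for $\delta=0$ on $\{\|x\|\le R,\ x_T=0\}$ gives half that bound on $\{\|x\|\le R,\ |x_T|<\delta\}$ for all small $\delta>0$.

### The spring chain

Let $V(0)=0$ and $V'(t)=\max\{-|t|,t-1\}$. For $a\in[0,18]$, put

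$$
E_k(x)=\tfrac12s_{2\delta}(x_{k-1}-x_k)^2,\qquad B(x)=a\sum_{k=1}^TV(s_\delta(x_k)),\qquad R=2\sqrt T .
$$

This is a chain with margin $\delta$. Each $E_k$ is convex, and $\nabla B$ is $a$-Lipschitz.

Take $G=n$. For two points $x,x'$, let $d_k=\nabla E_k(x)-\nabla E_k(x')$. Then $\sum_k\|d_k\|^2\le8\|x-x'\|^2$, and each coordinate appears in at most two of the $d_k$. Hence

$$
\frac1n\sum_i\Big\|\sum_kw_{ik}d_k\Big\|^2\le2n\sum_k\|d_k\|^2\le16n\|x-x'\|^2 .
$$

So (C.1) has mean-square Lipschitz constant at most $22\sqrt n\,\ell$, and $F+\frac{a\ell}2\|\cdot\|^2$ is convex.

**Lemma 6.** *Let $\delta=0$ and $x_T=0$. If $a=0$, then $\Gamma(x)\ge1/(2T)$. If $a=18/q^2$ for an integer $q\ge1$, then $\Gamma(x)\ge\sqrt Tq^{-3/2}/6$.*

*Proof.* For $a=0$, convexity and Cauchy-Schwarz give $\Gamma(x)\ge H(x)-H(\mathbf 1)\ge1/(2T)$.

Now let $a=18/q^2$ and $g=\nabla H(x)$. Extend $x$ and $g$ by zeros beyond $T$. Let $i\ge0$ be the last index with $x_i\ge1/2$. For every $k>i$,

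$$
g_k=-(x_{k-1}-2x_k+x_{k+1})-a|x_k| .
$$

We test this identity against $\theta(t)=t/(1+t^2/q^2)$. Direct computation gives $|\theta''|\le6\theta/q^2$ on $[0,\infty)$, and $\theta(t')\le3\theta(t)$ for $t\ge1$ and $|t'-t|\le1$. Hence $\Delta_t:=\theta(t-1)-2\theta(t)+\theta(t+1)$ satisfies $|\Delta_t|\le a\theta(t)$. Summation by parts, with $\theta(0)=0$ and $\theta(1)\ge1/2$, gives

$$
\sum_{t\ge1}\theta(t)g_{i+t}=-\theta(1)x_i-\sum_{t\ge1}\big(\Delta_tx_{i+t}+a\theta(t)|x_{i+t}|\big)\le-\tfrac14 .
$$

Since $\sum_t\theta(t)^2\le\sum_t\min\{t^2,q^4/t^2\}\le2q^3$, we obtain $\|g\|\ge q^{-3/2}/6$.

Let $u$ be the projection of $x$ onto $[0,1]^T$, and let $h=x-u$ with $h_0=0$. Then

$$
\langle g,h\rangle=\sum_k(x_{k-1}-x_k)(h_{k-1}-h_k)+a\sum_kh_k^2\ge0,
$$

because $h_k$ is a fixed nondecreasing function of $x_k$. Now apply (C.2). ∎

### The window chain

Fix integers $1\le m\le T$, and put $\beta=m/T$ and $R=32\sqrt m$. Let $\Phi=\pi/2+\arctan$. Fix a nondecreasing $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Psi'\le3$. For $\delta<1/4$, write $y=(x-\delta\mathbf 1)_+$ and define

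$$
H_0(x)=\big(\|y\|-4\sqrt m\big)_+^2-\sum_{k=1}^T\frac k{2T}y_k^2+\frac\beta2\sum_{k=1}^Ts_1(x_k)^2,\qquad h_k(x)=-\frac\beta{128}\Psi(x_{k-1})\Phi(x_k).
$$

The three terms of $H_0$ limit the total mass, reward moving it to later coordinates, and limit each single coordinate. Set

$$
H=H_0+\sum_kh_k,\qquad E_k=h_k\Theta_k,\qquad\Theta_k=1-\Psi(4\|y_{\ge k}\|),\qquad B=H-\sum_kE_k .
$$

Suppose $|x_j|<\delta$ for all $j>c$. Then $y_j=0$ and $\Theta_j=1$ for $j>c$, and $h_k=0$ for $k\ge c+2$. So this is a chain with margin $\delta$.

**Lemma 7.** *There is an absolute constant $C_1$ such that, for the instance (C.1):*

- *$F$ is $C_1\ell$-smooth;*
- *the mean-square Lipschitz constant is at most $C_1\ell(1+\beta\sqrt G)$;*
- *the variance is at most $(C_1\ell\lambda\beta)^2G$.*

*Proof.* The first term of $H_0$ is the squared distance to a convex set, so $H_0$ is $4$-smooth. The Hessian of $\sum_kh_k$ is tridiagonal with entries $O(\beta)$. This proves the first claim.

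Next, $\nabla\Theta_k=-\psi(\|y_{\ge k}\|)\,y_{\ge k}$, where $\psi(\rho)=4\Psi'(4\rho)/\rho$ is Lipschitz and supported in $[1/8,1/4]$. So $\nabla\Theta_k$ is bounded and Lipschitz, with absolute constants. By the product rule, $\nabla E_k$ has norm $O(\beta)$ and Lipschitz constant $O(\beta)$.

The support of $E_k$ lies in $\{x_{k-1}\ge1/2,\ x_j\le1/4+\delta\text{ for all }j\ge k\}$. These closed sets are pairwise disjoint, so at any point at most one $\nabla E_k$ is nonzero. Before scaling, the $i$-th component is $H+\sum_k(w_{ik}-1)E_k$, and $\frac1n\sum_i(w_{ik}-1)^2\le2G$. The variance involves at most one index $k$, and a gradient difference at most two. The other two claims follow. ∎

**Lemma 8.** *If $\delta=0$ and $x_T=0$, then $\Gamma(x)\ge\beta\sqrt m/40$.*

*Proof.* Let $g=\nabla H(x)$ and $p=-\nabla\sum_kh_k(x)$. Let $\nu=2(1-4\sqrt m/\|y\|)_+$, with $\nu=0$ if $y=0$. Then

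$$
g_k=(\nu-k/T)y_k+\beta s_1(x_k)-p_k,\qquad0\le p_k\le\tfrac\beta{128}\big(\mathbf 1\{x_{k-1}>\tfrac12\}+10\cdot\mathbf 1\{x_k>\tfrac12\}\big).
$$

At most $4\|y\|^2$ indices $k\ge1$ have $x_k>1/2$. Hence $\|p\|\le\beta(1+22\|y\|)/128$, which is at most $\beta\|y\|/4$ when $\|y\|\ge1$. We first show that $\|g\|\ge\beta/640$.

*Case 1: some $k\in\{0,\dots,T\}$ has $k\ge\nu T$ and $x_k\ge1$.* Let $j>k$ be the first index with $x_j<1$. Then $g_j\le\beta s_1(x_j)-\beta\Phi'(x_j)/128$. This is at most $-\beta/640$ if $x_j\ge-2$, and at most $-\beta$ otherwise.

*Case 2: some $k<\nu T$ has $x_k\ge2$.* Then $g_k\ge\beta-11\beta/128$.

*Case 3: neither holds.* Since $x_0=1$, we have $\nu>0$, so $\|y\|^2>16m$. All coordinates are below $2$. Thus the at most $2m$ indices with $|k-\nu T|<m$ carry at most half of $\|y\|^2$.

Take any other index with $x_k>0$. It has $|\nu-k/T|\ge\beta$. If $s_1(x_k)\ne0$, then $k<\nu T$, so the first two terms of $g_k$ have the same sign. Therefore $|g_k+p_k|\ge\beta y_k$, and

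$$
\|g\|\ge\beta\|y\|\big(1/\sqrt2-1/4\big)\ge\beta .
$$

It remains to check the hypothesis of (C.2). If $\|y\|\le R/2$, take $u=y$. This works because $g_k\le0$ whenever $x_k<0$. If $\|y\|>R/2$, then $\nu\ge3/2$, and $u=0$ works because $\langle g,x\rangle\ge\frac12\|y\|^2-\langle p,y\rangle\ge0$. ∎

### Proof of Theorem 3

A finite sum with variance at most $\sigma^2$ is also an expectation instance, and a randomized ifo algorithm can simulate any sfo algorithm on it. In each step we give a random instance on which too small a budget leaves an expected gap above $\epsilon$. Averaging then gives a fixed instance.

**Step 1: the term $N$.** Let $d=1$. Take $f_i=0$, except at one uniformly random index, where $f_i(z)=\pm8n\epsilon z/D$ with a random sign. With at most $n/2$ calls, the algorithm misses this index with probability at least $1/2$. Its output is then independent of the sign, and its gap averages $4\epsilon$. So more than $n/2$ calls are needed.

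The variance is at most $64n\epsilon^2/D^2$, and it vanishes for $n=1$. For expectations, take $n=\max\{1,\lfloor\sigma^2D^2/(64\epsilon^2)\rfloor\}\gtrsim N$.

**Step 2: the term $n^{3/4}\kappa^{1/2}r^{3/2}$, when $\sqrt n\le\kappa/r$.** Use the spring chain with $\ell=L/(22\sqrt n)$, and put $\kappa'=\ell D^2/\epsilon$. If $r=1$, take $a=0$. If $r>1$, take $a=18/q^2$ with $q=\lceil\sqrt{18\ell/\mu}\rceil\asymp\sqrt{\kappa'/r}$. In both cases the instance is admissible.

By Lemmas 5 and 6, with $\delta$ small, the expected gap after at most $nT/8$ calls is at least

$$
\frac{\kappa'\epsilon}{256T^2}\quad(r=1),\qquad\frac{\kappa'\epsilon}{768\sqrt Tq^{3/2}}\quad(r>1).
$$

This exceeds $\epsilon$ for every integer $1\le T\le c'\sqrt{\kappa'}\,r^{3/2}$, where $c'>0$ is absolute. The largest such $T$ gives the claim. If there is none, the claimed bound is $O(n)$ and Step 1 applies.

With $n=1$ the variance is zero, so this step also gives the term $\kappa^{1/2}r^{3/2}$ of (3).

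**Step 3: the term $\Lambda'=\min\{Nr^2,\sqrt N\kappa r,\kappa^2r\}$, in both templates.** If $r$ is below an absolute constant, then $\Lambda'=O(N)$ and Step 1 applies. So assume $r$ is large, and in particular $\mu D^2=r\epsilon$.

Use the window chain with $\ell=\mu/(2C_1)$. By Lemmas 5 and 8, with $\delta$ small, the expected gap after at most $GT/8$ calls is at least $c_1r\epsilon\beta/\sqrt m$, where $c_1>0$ is absolute. We may assume $r\ge4/c_1$. For an integer $1\le G\le\min\{n,(c_1\kappa/4)^2\}$, set

$$
b=\min\Big\{1,\frac\kappa{r\sqrt G}\Big\},\qquad m=\big\lfloor(c_1rb/4)^2\big\rfloor\ge1,\qquad T=\lceil m/b\rceil .
$$

Then $b/2\le\beta\le b$, so the expected gap is at least $2\epsilon$.

By Lemma 7, $F$ is $(\mu/2)$-smooth, and the mean-square Lipschitz constant is at most $\frac\mu2(1+\kappa/r)\le L$. Since $\sqrt m\asymp rb$, the variance is at most $C_2G\epsilon^2/D^2$, with $C_2$ absolute. The number of calls must therefore exceed

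$$
GT/8\gtrsim Gr^2b=\min\{Gr^2,\sqrt G\,\kappa r\}.
$$

For finite sums, take $G=\lfloor\min\{n,(c_1\kappa/4)^2\}\rfloor$. For expectations, take

$$
n=G=\big\lfloor\min\{\sigma^2D^2/(C_2\epsilon^2),\ (c_1\kappa/4)^2\}\big\rfloor .
$$

If $G\ge1$, then $G\asymp\min\{N,\kappa^2\}$, and the bound is $\gtrsim\Lambda'$. If $G=0$ in the expectation case, then $N=O(1)$. Hence $\Lambda'=O(r^2)=O(\kappa^{1/2}r^{3/2})$, and Step 2 applies.

**Conclusion.** Steps 1–3 give the three terms of (3). For (2), Step 1 gives $n$, and Step 2 gives the minimum when $\sqrt n\le\kappa/r$. When $\sqrt n>\kappa/r$, that minimum equals $\Lambda'$, which Step 3 provides. ∎
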